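# k-node-disjoint 3-hop-constrained paths: facet coefficients, Chvátal rank and the limits of branch and cut

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an edge-weighted graph and two nodes $s$ and $t$, we consider the problem of finding a cheapest subgraph with $k$ node-disjoint $st$-paths of at most three edges. This is the single-demand case, with $L=3$, of the network design problem studied by Diarrassouba, Mahjoub, Mahjoub and Yaman, and it is solvable in polynomial time. We ask how far their polyhedral approach in the edge variables can be taken as $k$ grows. We describe the polytope completely and show that the largest coefficient needed is $2^{\Theta(k)}$ in the worst case. We prove that the worst-case Chvátal rank of their relaxation is $\Theta(k^2)$. The upper bound holds for graphs of any size. The lower bound holds on planar graphs with $O(k)$ edges, even after all valid inequalities with integer coefficients up to $2^{k/50}$ are added. Finally, when $k/\log(2M)$ is large, we construct instances with integer weights at most $4M$ on which a branch-and-cut algorithm that separates inequalities with integer coefficients bounded by $M$ must generate $2^{\Omega(k/\log (2M))}$ of them. This holds whatever branching rules and general-purpose cuts it uses.

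**Keywords** Node-disjoint hop-constrained paths · Polytope · Facets · Chvátal rank · Branch-and-cut · Lower bounds

## 1 Introduction

A network that must survive node failures and keep its routes short should join each origin to its destination by several disjoint paths with few edges. In the *$k$-node-disjoint hop-constrained network design problem* ($k$NDHP), we are given an edge-weighted graph, a set $D$ of demands and a bound $L$. We seek a cheapest subgraph that has $k$ node-disjoint paths of at most $L$ edges for every demand.

Diarrassouba et al. [11] formulate the problem for $L=3$ with one variable per edge. They identify facets when $|D|=1$, derive inequalities by summing and rounding, and build a branch-and-cut algorithm. In their experiments the algorithm generates very many cuts, and they suggest that a tighter formulation and further facets may be needed. This paper shows how much would be needed, already for $|D|=1$.

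### 1.1 Node version

In [10], Diarrassouba, Kutucu and Mahjoub study the polytope for $k=2$, and [11] extends this study to arbitrary $k$. For one demand, Bley [3] proves that the problem is NPO-complete when $L\ge5$. Bley and Neto [4] show that it is APX-hard for $L=4$ and polynomial for $L=3$. The connection between short disjoint paths and matchings, which we use below, comes from this line of work (see also [14]).

### 1.2 Edge version

For edge-disjoint paths, one demand and $L=3$, Bendali et al. [2] prove that the trivial, cut and path-cut inequalities describe the polytope for every $k$. By linear programming duality, the optimal value can then always be certified with at most $|E|$ of these inequalities.

### 1.3 Bounds for cutting planes

Chvátal, Cook and Hartmann [6] give lower bounds, at most linear in the dimension, on the Chvátal rank of several combinatorial relaxations. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [13] prove the upper bound $O(n^2\log n)$, which Del Pia [9] has improved to $O(n^2)$. Rothvoß and Sanità [16] obtain rank $\Omega(n^2)$ for the convex hull of a knapsack polytope and one fractional point. Our lower bound on the rank follows their method of tracking a segment and using Diophantine approximation. Our upper bound adapts the bit scaling of [13].

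Benchetrit et al. [1] bound the rank in terms of parameters other than the dimension, and use a halving recurrence to produce a facet with exponential coefficients. Cunningham and Green-Krótki [7] show that dominants of matching polyhedra have facets with many distinct coefficients. Kaibel and Weltge [15] bound the number of inequalities needed to exclude all infeasible integer points of various problems. In Section 5, only the points that are cheaper than the optimum of one objective function have to be excluded.

Table 1 compares our results with the edge version.

**Table 1** Worst-case behaviour for $|D|=1$ and $L=3$, as $k$ grows

| | Edge-disjoint [2] | Node-disjoint (this paper) |
|---|---|---|
| Largest coefficient needed to describe the polytope | $1$ | $2^{\Theta(k)}$ |
| Chvátal rank of the basic relaxation | $0$ | $\Theta(k^2)$ |
| Inequalities with 0–1 coefficients needed to certify the optimum, on graphs with $O(k)$ edges | $O(k)$ | $2^{\Omega(k)}$ |

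We now fix the notation. The graph $G=(V,E)$ is simple and undirected, $D=\{(s,t)\}$ and $N=V\setminus\{s,t\}$. A *short path* is an $st$-path with at most three edges. A *packing* is a set of short paths, possibly empty, no two of which share a node of $N$. A *solution* is an edge set that contains a packing of $k$ paths, and we assume that one exists. For $F\subseteq E$, $x^F$ is the incidence vector of $F$ and $d(F)=\sum_{e\in F}d(e)$. The *coefficients* of an inequality are those of its left-hand side. Logarithms are binary, and $\|a\|$ is the distance from the real number $a$ to the nearest integer.

Section 2 recalls the formulation. Section 3 describes the polytope and introduces the inequalities behind our lower bounds. Section 4 treats facet coefficients and the Chvátal rank, Section 5 treats branch-and-cut algorithms, and Section 6 concludes.

## 2 Integer programming formulation

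Let $(V_0,\dots,V_4)$ partition the nodes of a graph into nonempty sets, with $s\in V_0$ and $t\in V_4$. The edges between sets $V_i$ and $V_j$ with $|i-j|>1$ form a *3-$st$-path-cut*. The *basic inequalities* of [11] are the trivial inequalities $0\le x(e)\le1$ and

$$x(T)\ge k-|Z|, \tag{1}$$

where $Z\subseteq N$, $|Z|\le k-1$, and $T$ is an $st$-cut or a 3-$st$-path-cut of $G\setminus Z$. Let $Q(G)$ be the polytope they define. Its integer points are exactly the incidence vectors of solutions [11, Theorem 1]. We write $P(G)$ for their convex hull, which is called $k$NDHP$(G,3)$ in [11].

For an integer $M\ge1$, an *$M$-inequality* is an inequality that is valid for $P(G)$ and has integer coefficients of absolute value at most $M$. Let $Q_M(G)$ be the polytope defined by all $M$-inequalities. Then

$$P(G)\subseteq Q_M(G)\subseteq Q(G).$$

The *Chvátal closure* $R'$ of a rational polytope $R$ is defined by the inequalities $dx\ge\lceil\min_{y\in R}dy\rceil$ for all integer vectors $d$. Let $R^{(i)}$ be the $i$th iterated closure. The *Chvátal rank* of $R$ is the least $i$ for which $R^{(i)}$ is the integer hull of $R$ [5]. The closure is a rational polytope, and $\Phi'=\Phi\cap R'$ for every face $\Phi$ of $R$ [17, Chapter 23].

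Call $R\subseteq[0,1]^E$ *monotone* if $x\in R$ and $x\le y\le\mathbf 1$ imply $y\in R$. Both $P(G)$ and $Q(G)$ are monotone. If $R$ is monotone and $d=d^+-d^-$ is split into its positive and negative parts, then

$$\min_{x\in R}dx=\min_{x\in R}d^+x-d^-(E).$$

So a valid inequality $dx\ge\beta$ follows from $x\le\mathbf 1$ and the valid inequality $d^+x\ge\beta+d^-(E)$. We may therefore restrict attention to $d\ge0$ in valid inequalities, in $M$-inequalities and in Chvátal closures of monotone polytopes. In particular, $Q_M(G)$ and its iterated closures are monotone.

Given $d\in\mathbb R^E_+$ and a number $\lambda$, the *reduced weight* of a short path $A$ is $\rho(A)=d(A)-\lambda$. The reduced weight of a packing is the sum over its paths. Put $\operatorname{opt}(d)=\min\{dx:x\in P(G)\}$.

**Lemma 1** *For every $d\in\mathbb R_+^E$ there is a number $\lambda$, integer if $d$ is integer, such that $\operatorname{opt}(d)/k\le\lambda\le\operatorname{opt}(d)$ and*

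$$\operatorname{opt}(d)=k\lambda+\min\{\rho(\Pi):\Pi\text{ is a packing}\}. \tag{2}$$

*Proof* Represent each short path by an edge of an auxiliary multigraph. The ends of this edge are the inner nodes of the path, completed by new private nodes if there are fewer than two. The packings are then the matchings.

Let $f(j)$ be the least $d$-weight of a packing of $j$ paths, so that $f(0)=0$ and $f(k)=\operatorname{opt}(d)$. Given matchings of sizes $j-1$ and $j+1$, exchanging edges along an augmenting path of their union gives two matchings of size $j$ with the same total weight. Hence $f$ is convex.

Take $\lambda=f(k)-f(k-1)\le f(k)$. Convexity gives $f(j)-j\lambda\ge f(k)-k\lambda$ for all $j$, which is (2). The case $j=0$ gives $f(k)\le k\lambda$. □

## 3 Polytope and valid inequalities

### 3.1 Blossom inequalities

Suppose first that $G$ contains every edge on $V$ except $st$. Let $\mathcal L$ be a laminar family of odd subsets of $N$ of size at least three. Let $d\in\mathbb R^E$, $\lambda\in\mathbb R$, $z\in\mathbb R^N$ and $y\in\mathbb R^{\mathcal L}$ be nonnegative, and put $Y_{uv}=\sum_{S\ni u,v}y_S$. Assume that, for all $u\in N$ and $v\in N\setminus\{u\}$,

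$$\begin{aligned}d(su)+d(ut)+z_u&\ge\lambda,\\ d(su)+d(uv)+d(vt)+z_u+z_v+Y_{uv}&\ge\lambda.\end{aligned}\tag{3}$$

A set $S\in\mathcal L$ contains at most $(|S|-1)/2$ middle edges of paths of a packing. Summing (3) over a packing of $k$ paths thus shows that the *blossom inequality*

$$dx\ge k\lambda-z(N)-\sum_{S\in\mathcal L}\frac{|S|-1}{2}\,y_S \tag{4}$$

is valid for $P(G)$.

We use Edmonds' matching theorem in the following form [8, 12]. For real edge weights $\omega$ on the complete graph on $N$, the maximum weight of a matching equals the minimum of $z(N)+\sum_S y_S(|S|-1)/2$ over $z,y\ge0$ with $z_u+z_v+Y_{uv}\ge\omega_{uv}$. Here $S$ ranges over the odd sets of size at least three, and some optimal $y$ has laminar support.

**Theorem 1** *If $G$ contains every edge except $st$, then $P(G)$ is described by the trivial inequalities and the inequalities (4) with integer coefficients at most $2^{12k+2}$. For every graph $G$, we have $P(G)=Q_M(G)$ with $M=2^{12k+2}$.*

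*Proof* Let $d\ge0$. We show that $dx\ge\operatorname{opt}(d)$ follows from the stated inequalities. Take $\lambda$ from Lemma 1 and put

$$z^0_u=\max\{0,-\rho(sut)\},\qquad \omega_{uv}=-\min\{\rho(suvt),\rho(svut)\}-z^0_u-z^0_v.$$

The maximum of $-\rho$ over all packings is $z^0(N)$ plus the maximum $\omega$-weight of a matching. Take an optimal dual solution $(z^1,y)$ with laminar support $\mathcal L$, and let $z=z^0+z^1$. Then (3) holds and, by (2), the right-hand side of (4) is $\operatorname{opt}(d)$.

An optimal packing of $k$ paths is therefore tight for (4). It must visit every node with $z_u>0$ and have exactly $(|S|-1)/2$ middle edges in each $S\in\mathcal L$. Let $U$ consist of its inner nodes and the nodes of the sets in $\mathcal L$. There are at most $k$ maximal sets in $\mathcal L$, each with at most one unvisited node. Thus $|U|\le3k$, and $|\mathcal L|\le3k$ by laminarity.

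Fix $U$ and $\mathcal L$, and define

$$p_u=d(su)+z_u,\qquad q_u=\lambda-d(ut)-z_u,$$
$$Y_S=\sum_{S'\supseteq S}y_{S'},\qquad \gamma_{uv}=\max\{0,q_v-p_u-Y_{uv}\}.$$

By (3), $\gamma_{uv}\le d(uv)$ and $q_u\le p_u$. The latter shows that $\gamma_{uv}$ and $\gamma_{vu}$ cannot both be positive, so $\gamma_{uv}+\gamma_{vu}\le d(uv)$. The vector $(\lambda,z,Y,p,q,\gamma)$ lies in the pointed cone

$$\begin{gathered}\lambda\ge0,\quad z_u\ge0,\quad Y_S-Y_{S^+}\ge0,\quad\gamma_{uv}\ge0,\quad p_u-z_u\ge0,\\ \lambda-q_u-z_u\ge0,\quad p_u-q_u-z_u\ge0,\quad\gamma_{uv}+p_u-q_v+Y_{uv}\ge0.\end{gathered}\tag{5}$$

In (5), $z_u$ is a variable only for $u\in U$, $S^+$ is the parent of $S$ in $\mathcal L$, and $Y_{uv}$ stands for $Y_S$ with $S$ the smallest member containing $u$ and $v$. Terms that do not exist are zero.

Each point of the cone determines, linearly, a blossom inequality. Its coefficients on $su$, $ut$ and $uv$ are $p_u-z_u$, $\lambda-q_u-z_u$ and $\gamma_{uv}+\gamma_{vu}$. Hence $dx\ge\operatorname{opt}(d)$ follows from $x\ge0$ and the inequalities given by the extreme rays.

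Consider a nonsingular square submatrix of (5). A $\gamma$-column is nonzero only in its own unit row and in one other row, so these columns can be removed by expansion without changing the absolute value of the determinant.

Call a row *simple* if its nonzero entries are at most one $+1$ and at most one $-1$. A matrix of simple rows is totally unimodular. Every remaining row that is not simple is a sum of two simple rows, and is supported on the columns $\lambda$, $Y_S$ and $z_u,p_u,q_u$ with $u\in U$. There are at most $12k+1$ such columns, and hence at most $12k+1$ such rows. By multilinearity, the determinant has absolute value at most $2^{12k+1}$.

By Cramer's rule, each extreme ray has an integer generator whose entries obey the same bound. Its inequality has coefficients at most $2^{12k+2}$.

For an arbitrary graph, replace the edge $st$, if present, by a path $sat$ through a new node $a$. Then add all missing edges other than $st$. The polytope $P(G)$ is the face of the new polytope on which the added edges are $0$ and $x(at)=1$. Fixing these variables does not change the other coefficients. □

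### 3.2 Chain inequalities

Let $b\in\{0,1\}^m$. The *chain* $H(b)$ has nodes $s,t$ and $u_j,v_j,w_j$ for $1\le j\le m$. Its $j$th *cell* consists of

- the triangle $u_jv_jw_j$,
- the edges $sv_j$, $v_jt$, $sw_j$ and $w_jt$,
- the edge $a_j$, where $a_j=su_j$ if $b_j=0$ and $a_j=u_jt$ if $b_j=1$.

Consecutive cells are joined by the *links* $v_{j-1}w_j$, $2\le j\le m$. The chain has $9m-1$ edges and is planar. To see this, draw $w_1v_1\dots w_mv_m$ on a line with $s$ above and $t$ below. Place $u_j$ in the face $sv_jw_j$ if $b_j=0$ and in the face $tv_jw_j$ otherwise.

Define

$$\theta_0=0,\qquad\theta_j=\frac{\theta_{j-1}+b_j}{2},\qquad\eta_j=|\theta_j-b_j|,\qquad\eta=\sum_{j=1}^m\eta_j\le\frac m2.$$

Suppose that $G$ contains $r$ copies of $H(b)$ that share only $s$ and $t$. Choose $\varphi:N\to[0,1]$ such that, in every copy,

$$\varphi(u_j)=b_j,\qquad\varphi(v_j)=\theta_j,\qquad\varphi(w_j)=\theta_{j-1}.$$

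Define $c\ge0$ on the edges of $G$ by $c(st)=1$, $c(sv)=\varphi(v)$, $c(vt)=1-\varphi(v)$ and, for $u,v\in N$,

$$c(uv)=\begin{cases}|\varphi(u)-\varphi(v)|-\eta_j&\text{if $uv$ is in the $j$th triangle of a copy,}\\|\varphi(u)-\varphi(v)|&\text{otherwise.}\end{cases}$$

The associated *chain inequality* is

$$cx\ge k-r\eta. \tag{6}$$

**Theorem 2** *Inequality (6) is valid for $P(G)$.*

*Proof* A short path has weight at least $1-\eta_j$ if its middle edge lies in a $j$th triangle, and at least $1$ otherwise. A packing uses at most one edge of each triangle. □

We next describe edge sets on which these estimates are tight. In cell $j$, let $I_j=sv_jt$ and $J_j=sw_jt$, and define three more paths as follows.

| | $A_j$ | $B_j$ | $C_j$ |
|---|---|---|---|
| $b_j=0$ | $su_jv_jt$ | $su_jw_jt$ | $sv_jw_jt$ |
| $b_j=1$ | $sv_ju_jt$ | $sw_ju_jt$ | $sw_jv_jt$ |

The paths $A_j,B_j,C_j$ have $c$-weight $1-\eta_j$, and $I_j,J_j$ have $c$-weight $1$. The five *patterns* of the cell are, in this order, the packings

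$$\{A_j\},\quad\{B_j\},\quad\{C_j\},\quad\{A_j,J_j\},\quad\{B_j,I_j\}.$$

For $\tau\in\{1,\dots,5\}$, let $\Pi_\tau$ be the packing that uses pattern $\tau$ in every cell, and let $n_\tau=|\Pi_\tau|$. Let $E^0_j=\{a_j,u_jv_j,v_jw_j\}$, and let $E^0$ consist of all sets $E^0_j$, all links and the edge $sw_1$. The vector $c$ vanishes on $E^0$. Let $F_\tau$ be the union of $E^0$ and the edges of $\Pi_\tau$. Then

$$c(F_\tau)=n_\tau-\eta,\qquad\sum_{\tau=1}^5n_\tau=7m. \tag{7}$$

Now let $d\ge0$ and $\lambda$ be arbitrary, and let $\mu$ be the least reduced weight of a packing in $H(b)$. Define

$$\xi_\tau=d(F_\tau)-\lambda n_\tau-\mu\ge0,\qquad\Xi=\sum_{\tau=1}^5\xi_\tau. \tag{8}$$

The next lemma is the basis of both lower bounds. It says that if all five sets $F_\tau$ are nearly optimal, then $d$ nearly reproduces the numbers $\lambda\theta_j$.

**Lemma 2** *We have $\sum_{j=1}^m|d(sv_j)-\lambda\theta_j|\le7\,\Xi$.*

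*Proof* Let $\mu_j$ and $\mu_j+\Omega_j$ be the least and the greatest reduced weight of the five patterns of cell $j$. Put $\Omega=\sum_j\Omega_j$ and $\Gamma=\sum_j\mu_j-\mu\ge0$. Each edge of $E^0$ is unused by at least one of $\Pi_1$ and $\Pi_3$. Therefore

$$\Xi\ge d(E^0)+\Omega+5\Gamma. \tag{9}$$

Comparing patterns shows that $|\rho(I_j)|$, $|\rho(J_j)|$ and $|\rho(A_j)-\rho(C_j)|$ are at most $\Omega_j$. Write $\alpha_j=d(sv_j)$, $\alpha'_j=d(sw_j)$ and $\alpha_0=0$. Then

$$d(v_jt)=\lambda-\alpha_j+\rho(I_j),\qquad d(w_jt)=\lambda-\alpha'_j+\rho(J_j).$$

With $\zeta_j=d(a_j)+d(u_jv_j)-d(v_jw_j)$, substitution gives

$$\rho(A_j)-\rho(C_j)=\begin{cases}\zeta_j-(2\alpha_j-\alpha'_j)+\rho(I_j)-\rho(J_j)&\text{if }b_j=0,\\ \zeta_j+(2\alpha_j-\alpha'_j-\lambda)-\rho(I_j)&\text{if }b_j=1.\end{cases}$$

In both cases,

$$|2\alpha_j-\alpha'_j-\lambda b_j|\le3\Omega_j+d(E^0_j). \tag{10}$$

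Next let $\Lambda_j=|\alpha'_j-\alpha_{j-1}|$, so that $\Lambda_1=d(sw_1)$. For $j\ge2$, the paths $sv_{j-1}w_jt$ and $sw_jv_{j-1}t$ have reduced weights

$$\alpha_{j-1}-\alpha'_j+d(v_{j-1}w_j)+\rho(J_j)\quad\text{and}\quad\alpha'_j-\alpha_{j-1}+d(v_{j-1}w_j)+\rho(I_{j-1}).$$

The lighter of the two forms a packing with $B_{j-1}$ and $A_j$. This packing uses only nodes of cells $j-1$ and $j$, and its reduced weight is at most

$$\mu_{j-1}+\mu_j-\Lambda_j+d(v_{j-1}w_j)+2\Omega_{j-1}+2\Omega_j.$$

Use these packings for all $j\ge2$ of one parity, and a lightest pattern in each remaining cell. The result is a packing in $H(b)$, so its reduced weight is at least $\mu$. Adding the inequalities obtained for the two parities yields

$$\sum_{j=2}^m\Lambda_j\le2\Gamma+4\Omega+\sum_{j=2}^md(v_{j-1}w_j). \tag{11}$$

Finally, let $e_j=\alpha_j-\lambda\theta_j$. Then $e_0=0$ and $2e_j-e_{j-1}=2\alpha_j-\alpha_{j-1}-\lambda b_j$. By (10), (11) and (9),

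$$\sum_{j=1}^m|e_j|\le\sum_{j=1}^m\bigl(2|e_j|-|e_{j-1}|\bigr)\le\sum_{j=1}^m|2e_j-e_{j-1}|\le7\Omega+2\Gamma+d(E^0)\le7\,\Xi.\qquad\square$$

## 4 Facets and Chvátal rank

We first choose $b$ so that the numbers $\theta_j$ cannot be approximated well with a common denominator of moderate size.

**Lemma 3** *For every $m\ge2$ there is $b\in\{0,1\}^m$ such that $\sum_{j=1}^m\|\lambda\theta_j\|\ge m/16$ for all integers $\lambda$ with $1\le\lambda\le2^{m/16}$.*

*Proof* Choose $b$ uniformly at random. Let $n=\lceil m/2\rceil$ and let $q$ be an odd integer. Given $b_1,\dots,b_{j-1}$, the two possible values of $q\theta_j$ differ by $1/2$ modulo $1$. Hence $\|q\theta_j\|-1/4$ has conditional mean zero and absolute value at most $1/4$. The Azuma–Hoeffding inequality gives

$$\Pr\Bigl[\sum_{j=1}^n\|q\theta_j\|\le\frac n8\Bigr]\le\exp\Bigl(-\frac{(n/8)^2}{2n/16}\Bigr)=e^{-n/8}\le e^{-m/16}.$$

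Since $2^{m/16}e^{-m/16}<1$, some $b$ avoids these events for all positive odd $q\le2^{m/16}$.

Now let $\lambda=2^aq\le2^{m/16}$ with $q$ odd. Then $a+n\le m$, and $2^a\theta_{j+a}-\theta_j$ is an integer for $j\le n$. Thus $\sum_{j=1}^m\|\lambda\theta_j\|\ge\sum_{j=1}^n\|q\theta_j\|\ge m/16$. □

For $k\ge7$, put

$$m=5\lfloor k/7\rfloor,\qquad h=k-7m/5,\qquad\Delta=2^{m/16},\qquad\sigma=m/560.$$

Let $G_k$ be the chain $H(b)$, with $b$ from Lemma 3, together with $h$ *spare paths*, each joining $s$ to $t$ through one new node. Let $E^1$ be the edge set of the spare paths. The graph $G_k$ is planar, has at most $3k$ nodes and $7k$ edges, and contains a packing of $2m+h\ge k$ paths.

Let $G$ be any graph containing $G_k$, with the same $s$ and $t$, and define

$$g=\frac15\sum_{\tau=1}^5x^{F_\tau}+x^{E^1}\in[0,1]^E.$$

Take the chain inequality with $r=1$ and $\varphi=0$ outside the chain. By (7), $cg=k-\eta>0$. Consequently

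$$(1-\varepsilon)g\notin P(G)\quad\text{for all }\varepsilon>0. \tag{12}$$

**Lemma 4** *Let $dx\ge\beta$ be valid for $P(G)$, with $d\in\mathbb Z_+^E$ and $\beta>0$. If $dg\le\Delta$, then $dg\ge\beta+\sigma$.*

*Proof* Take $\lambda$ from Lemma 1. It is a positive integer, since $\operatorname{opt}(d)\ge\beta>0$. Applying (2) to a lightest packing of the chain together with the spare paths gives

$$\operatorname{opt}(d)\le(k-h)\lambda+\mu+d(E^1).$$

By (7) and (8), $dg=(k-h)\lambda+\mu+d(E^1)+\Xi/5$. Hence $dg\ge\operatorname{opt}(d)+\Xi/5$, and in particular $\lambda\le\operatorname{opt}(d)\le dg\le\Delta$. The numbers $d(sv_j)$ are integers, so Lemmas 2 and 3 give $7\Xi\ge m/16$. Thus $\Xi/5\ge\sigma$. □

The iteration in the next proof is that of Rothvoß and Sanità [16].

**Theorem 3** *Let $k$ be sufficiently large, let $G$ contain $G_k$, and let $1\le M\le2^{k/50}$. Then $Q_M(G)$ and $Q(G)$ have Chvátal rank at least $k^2/10^5$.*

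*Proof* For large $k$ we have $2\le\sigma\le\sqrt\Delta$ and $7kM\le\sqrt\Delta$. Put $R=Q_M(G)$ and

$$\varepsilon_i=\frac{\sigma}{\sqrt\Delta}\Bigl(1-\frac1\sigma\Bigr)^i,\qquad x_i=(1-\varepsilon_i)g\in[0,1]^E.$$

Since $1-1/\sigma\ge4^{-1/\sigma}$, we have $\varepsilon_i\ge\sigma/\Delta$ whenever $i\le\sigma m/64$. We prove by induction that $x_i\in R^{(i)}$ for these $i$. It suffices to check inequalities $dx\ge\beta$ with $d\in\mathbb Z_+^E$ and $\beta>0$.

If such an inequality is an $M$-inequality, then $dg\le7kM\le\sqrt\Delta$. By Lemma 4, $dx_0\ge dg-\sigma\ge\beta$. Hence $x_0\in R$.

Suppose that $x_i\in R^{(i)}$, and let $\beta=\lceil\min\{dx:x\in R^{(i)}\}\rceil>0$. Then $dx\ge\beta$ is valid for $P(G)$, and $dx_i>\beta-1$.

*Case 1* $\varepsilon_i\,dg\le\sigma$. Then $dg\le\Delta$, and Lemma 4 gives $dx_{i+1}\ge dg-\sigma\ge\beta$.

*Case 2* $\varepsilon_i\,dg>\sigma$. Then $dx_{i+1}=dx_i+\varepsilon_i\,dg/\sigma>\beta$.

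Thus $x_{i+1}\in R^{(i+1)}$. By (12), the rank of $R$ exceeds $\sigma m/64=m^2/35840$, which is at least $k^2/10^5$ for large $k$. The bound also holds for $Q(G)$, which contains $R$ and has the same integer hull. □

The general upper bound of [9] is $O(|E|^2)$. We now show that $|E|$ can be replaced by $k$.

**Theorem 4** *For every graph $G$ and every $k$, the Chvátal rank of $Q(G)$ is at most $6k(12k+3)$.*

*Proof* Write $Q=Q(G)$. We prove by induction on $\ell$ that $dx\ge\operatorname{opt}(d)$ is valid for $Q^{(6k\ell)}$ whenever $d\in\mathbb Z^E_+$ has entries less than $2^\ell$. Theorem 1 then gives the result with $\ell=12k+3$. The case $\ell=0$ is trivial.

Let $\ell\ge1$ and $R=Q^{(6k(\ell-1))}$, and let $E_d$ be the support of $d$. We claim that for all $j\ge0$ and $A\subseteq E_d$,

$$dx\ge\operatorname{opt}(d)+\min\{0,\ |A|+j-3k\} \tag{13}$$

holds on the face $R_{j,A}=\{x\in R^{(2j)}:x(e)=1\text{ for all }e\in A\}$. The case $j=3k$, $A=\emptyset$ completes the induction on $\ell$.

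For $j=0$, let $\hat d$ equal $0$ on $A$ and $\lfloor d/2\rfloor$ elsewhere. Choose a solution $F$ that is optimal for $\hat d$ and has $|F|\le3k$. The hypothesis for $\ell-1$ shows that every $x\in R_{0,A}$ satisfies

$$\begin{aligned}dx\ge d(A)+2\hat d(F)&\ge d(A)+d(F\setminus A)-|F\setminus A|\\&\ge d(F)+|A\setminus F|-|F\setminus A|\ \ge\ \operatorname{opt}(d)+|A|-3k.\end{aligned}$$

Assume (13) for $j$ and all $A$. Fix $A$ and put $\beta=\operatorname{opt}(d)+|A|+j-3k$. We may assume that $\beta<\operatorname{opt}(d)$, since otherwise there is nothing to prove. Let $\Phi$ be the face of $R_{j,A}$, possibly empty, on which $dx=\beta$.

For $e\in E_d\setminus A$, inequality (13) for $A\cup\{e\}$ shows that $x(e)<1$ on $\Phi$. Hence $x(e)=0$ on $\Phi'$. If $\Phi'$ contained a point, raising its coordinates outside $E_d$ to $1$ would give an integer point of $Q$ of weight $\beta<\operatorname{opt}(d)$. So $\Phi\cap(R_{j,A})'=\Phi'=\emptyset$.

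It follows that $dx>\beta$ on $(R_{j,A})'$, and therefore $dx\ge\beta+1$ on $(R_{j,A})''=R_{j+1,A}$. This proves (13). □

**Corollary 1** *If $G$ is complete and $|V|\ge3k$, then, as $k\to\infty$ and uniformly in $|V|$,*

1. *the Chvátal rank of $Q(G)$ is $\Theta(k^2)$;*
2. *the largest coefficient in a facet-defining inequality of $P(G)$, written with coprime integer coefficients, is $2^{\Theta(k)}$.*

*Proof* The graph $G$ contains $G_k$, so the first statement follows from Theorems 3 and 4. The polytope $P(G)$ is full dimensional [11, Corollary 1], so every description contains a positive multiple of each facet-defining inequality. Theorem 1 thus gives the upper bound in the second statement. Theorem 3 shows that $Q_M(G)\ne P(G)$ for $M=\lfloor2^{k/50}\rfloor$, which gives the lower bound. □

## 5 Branch-and-cut algorithms

A large rank does not by itself make branch-and-cut slow, because the algorithm can branch and has only one objective function to handle. We now give a lower bound that allows for both.

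### 5.1 The general framework

A system of inequalities valid for $P(G)$ is a *certificate* for a weight vector $c\ge0$ if every 0–1 vector satisfying the system has $cx\ge\operatorname{opt}(c)$.

Consider a branch-and-cut algorithm in the edge variables whose initial constraints and separated constraints are $M$-inequalities. It may branch on arbitrary disjunctions that preserve all 0–1 points. It may also add *general-purpose cuts* with arbitrary coefficients, meaning inequalities satisfied by every 0–1 point of the current subproblem. Gomory, split and lift-and-project cuts are of this kind.

When the algorithm terminates, its tree proves that no 0–1 vector cheaper than the optimum satisfies all the initial and separated constraints. These constraints therefore form a certificate. The constraints used by the algorithm of [11, Section 5] all have 0–1 coefficients, which corresponds to $M=1$.

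### 5.2 The number of separated inequalities

**Theorem 5** *Let $k$ and $M$ be positive integers, and put*

$$m=\lfloor\log M\rfloor+2,\qquad r=5\Bigl\lfloor\frac{k-1}{7m}\Bigr\rfloor.$$

*If $r>0$, there is a graph $G_{k,M}$ with at most $3k$ nodes and $7k$ edges that has the following property. Every graph $G$ containing $G_{k,M}$ has a weight vector in $\{0,\dots,4M\}^E$ for which every certificate made of $M$-inequalities has at least*

$$\frac{(5/4)^r}{(r+1)^{43}}$$

*members.*

*Proof* Let $b=(1,0,\dots,0)\in\{0,1\}^m$, so that $\theta_j=2^{-j}$ for $j\ge1$. Take $r$ copies of $H(b)$ sharing only $s$ and $t$, and mark the objects of copy $i$ with a superscript $i$. Add a node $o$ adjacent to $s$, $t$ and $v^1_m,\dots,v^r_m$. Add also $h=k-1-7mr/5$ spare paths, with edge set $E^1$. This is $G_{k,M}$. It has $3mr+h+3\le3k$ nodes and $9mr+2h+2\le7k$ edges.

Let $c$ be the vector of the chain inequality (6) in $G$, with $\varphi(o)=2^{-m}$ and $\varphi=0$ on the other nodes outside the chains. We use the weights $2^mc$, which are integers between $0$ and $2^m\le4M$. They have the same certificates as $c$.

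Call $\tau\in\{1,\dots,5\}^r$ *balanced* if each value occurs $r/5$ times. For balanced $\tau$, let

$$F(\tau)=\bigcup_{i=1}^r\bigl(F^i_{\tau_i}\cup\{v^i_mo\}\bigr)\cup\{ot\}\cup E^1.$$

The set $F(\tau)\cup\{so\}$ contains a packing of $7mr/5+1+h=k$ paths. By (7), its $c$-weight is $k-r\eta$, so it is optimal by Theorem 2. Since $c(so)>0$, the set $F(\tau)$ is cheaper than the optimum. A certificate must therefore cut off $x^{F(\tau)}$ for every balanced $\tau$.

We bound the number of these points that one $M$-inequality $dx\ge\beta$ can cut off. As in Section 2, we may assume $d\ge0$. Take the integer $\lambda$ from Lemma 1, and define the integers $\mu^i$, $\xi^i_\tau$ and $\Xi^i$ for copy $i$ as in (8). Since $m\ge2$ and $\theta_m=2^{1-m}\theta_1$, Lemma 2 gives

$$d(sv^i_m)\le2^{1-m}d(sv^i_1)+7\,\Xi^i.$$

The first term on the right is at most $2^{1-m}M<1$. By integrality,

$$d(sv^i_m)\le7\,\Xi^i. \tag{14}$$

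Choose a copy $l$ with $\Xi^l$ minimum. The packing $\Pi^l_2$ avoids $v^l_m$ and has reduced weight at most $\mu^l+\Xi^l$. Combine it with the path $sv^l_mot$, the spare paths and a lightest packing of every other copy. By (2) and (14),

$$\beta\le\operatorname{opt}(d)\le(k-1-h)\lambda+\sum_{i=1}^r\mu^i+8\,\Xi^l+d(v^l_mo)+d(ot)+d(E^1).$$

On the other hand, for balanced $\tau$, (8) gives

$$d(F(\tau))=(k-1-h)\lambda+\sum_{i=1}^r\bigl(\mu^i+\xi^i_{\tau_i}+d(v^i_mo)\bigr)+d(ot)+d(E^1).$$

Subtracting, we obtain

$$d(F(\tau))-\beta\ge\sum_{i=1}^r\xi^i_{\tau_i}-8\,\Xi^l. \tag{15}$$

For each $i$, choose $\tau^*_i$ with $\xi^i_{\tau^*_i}\ge\Xi^i/5\ge\Xi^l/5$. If $\tau$ agrees with $\tau^*$ in at least 40 positions, the right-hand side of (15) is nonnegative. So the inequality cuts off $x^{F(\tau)}$ only if there are at most 39 agreements. At most $(r+1)^{39}4^r$ vectors $\tau$ have this property.

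The number of balanced vectors is the largest of at most $(r+1)^4$ multinomial coefficients whose sum is $5^r$. It is thus at least $5^r/(r+1)^4$, and the bound follows. □

**Corollary 2** *On the instances of Theorem 5, and for $k/\log(2M)$ sufficiently large, every algorithm as in Section 5.1 generates $2^{\Omega(k/\log(2M))}$ constraints. In particular, an algorithm whose initial and separated inequalities have 0–1 coefficients generates $2^{\Omega(k)}$ of them on some complete graph with $3k$ nodes, one demand and weights in $\{0,\dots,4\}$.*

On these instances, $2^m$ times inequality (6) is a certificate on its own, and its coefficients are at most $4M$. Thus, for fixed $M$, a factor of four in the permitted coefficients separates one inequality from exponentially many.

**Remark 1** The lower bounds for $Q_M$ and for certificates extend to every $L>3$, with $O(Lk)$ edges. In $G_k$ or $G_{k,M}$, replace each edge at $s$ by a path of $L-2$ edges. One of these keeps the role of the old edge, and the others get weight zero. Every $st$-path becomes exactly $L-3$ edges longer, so fixing the other new edges to $1$ gives a face equal to the old polytope. On this face, $M$-inequalities restrict to $M$-inequalities. Hence certificates restrict to certificates, and the corresponding face of the new $Q_M$ contains the old $Q_M$. Both bounds follow.

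## 6 Conclusion

For one demand and $L=3$, we have described the $k$NDHP polytope and shown that, in the worst case, it needs coefficients of size $2^{\Theta(k)}$ and $\Theta(k^2)$ rounds of Chvátal cuts. We have also shown that no further families of inequalities with polynomially bounded integer coefficients can make branch-and-cut in the edge variables run in polynomial time. By the proof of Lemma 1, the same instances are matching problems once there is a variable for each short path. This gives a reason to pursue models with additional variables, such as the directed models proposed in [11].

Our lower bounds are asymptotic in $k$, and their constants are large. They do not by themselves explain the running times reported in [11] for $k\le5$ on Euclidean instances with many demands. We also leave open whether the exponent $k/\log(2M)$ in Corollary 2 is best possible when $M$ grows with $k$.
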